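# THE PRICE OF A VALUE-CENTRIC FOLLOWER: LIMITS ON STABILITY IN NONCONVEX BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A distributional follower gives up some lower-level accuracy in exchange for a smooth hyper-objective. The Gibbs follower does so under two restrictions: it reads only the current lower-level values, and it ignores the upper objective. We determine what each restriction costs. Consider smooth lower levels that are strongly convex outside a ball, with $p$ leader and $d$ follower variables, and bounded smooth upper objectives of the follower's variable. At small expected suboptimality $\delta$, the best worst-case Lipschitz constant of the hypergradient is $\Theta(\delta^{-2})$ under neither restriction, $\Theta(d\delta^{-2})$ under the first, $\Theta(\min\{p,d\}\delta^{-2})$ under the second, and $\Theta(d^2\delta^{-2})$ under both. Our upper bound in the third case needs $p\le d/\delta$ or $d\delta^2\log^4(1/\delta)\le1$. The Gibbs follower gives $\Theta(d^2\delta^{-2}\log^2(1/\delta))$, even with its temperature tuned to the instance. Thus only the logarithms can be removed while both restrictions are kept, whereas dropping either one saves a power of $d$.

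## 1 INTRODUCTION

In hyperparameter tuning and data reweighting, a leader picks $v\in\mathbb R^p$, a follower minimizes a training loss $\ell(v,\cdot)$ over $\theta\in\mathbb R^d$, and the leader pays a validation loss $f(\theta)$. If the training loss has several wells, its minimizer can jump as $v$ moves. Anonymous (2026) removes these jumps with the Gibbs follower

$$\pi_v(d\theta)\propto e^{-\ell(v,\theta)/\tau}d\theta,\qquad J_\tau(v)=\mathbb E_{\pi_v}f. \tag{1}$$

That work argues that (1) is stable and that it neither favors nor opposes the leader. Its algorithm, VCHD, drives the squared gradient mapping below $\varepsilon$ with $O(\varepsilon^{-3})$ samples at fixed $\tau$. Stability enters through an unspecified constant. Its Assumption 4.8 posits that $\nabla J_\tau$ is $L_J$-Lipschitz, and its Theorem 4.10 uses a number of outer iterations proportional to $L_J/\varepsilon$.

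We ask how far $L_J$ can be lowered by choosing a better follower. An inaccurate follower can be perfectly stable, so we compare followers at a common expected suboptimality $\delta$. Two features of (1) turn out to decide the answer.

*(1) It is **value-only**.* The response at $v$ uses the values $\ell(v,\cdot)$ and nothing about how they change with $v$.

*(2) It is **selection-free**.* The response does not depend on $f$.

This paper contributes the following. (1) We prove lower bounds on the Lipschitz constants of the hyper-objective and of its gradient, for all followers with any given combination of these features. Both features together force $L_J\gtrsim d^2/\delta^2$, even for a scalar leader. (2) We construct followers that attain the bounds, in one case under the parameter condition stated in the abstract. A nested logit rule is optimal among followers with both features. When $p\le d/\delta$, running the Gibbs follower at a randomly perturbed leader variable is optimal among selection-free followers. (3) We show that the Gibbs follower loses a further factor $\log^2(1/\delta)$, and that these constants give the iteration complexity of constant-stepsize hypergradient descent.

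## 2 RELATED WORK

**Gibbs followers.** Objective (1) is also studied by Kim & Hospedales (2025) and Marion et al. (2025). Masiha et al. (2025) use Gibbs samples to select extremal minimizers. Jiang et al. (2025) smooth an algorithm-defined response by Gaussian convolution in $v$. Each of these works analyzes a chosen response. Oracle lower bounds such as that of Gu et al. (2026) likewise fix the hyper-objective, and concern strongly convex lower levels.

**Soft selection from a finite set.** The closest work is Epasto et al. (2020). They show that the best $\ell_\infty\to\ell_1$ Lipschitz constant of a $\delta$-approximate soft-max over $N$ options is $\Theta(\log N/\delta)$. Bentkus (1990) and Samakhoana & Grimmer (2025) study the logarithmic cost of smoothing a maximum in $\ell_\infty^N$. Our lower bounds for value-only followers are counterparts of these results for smooth landscapes. Applying the finite upper bounds to a net loses $\log(1/\delta)$ per derivative, and those bounds do not capture the gain from knowing how $\ell$ varies with $v$.

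**Perturbed optimizers.** Gaussian perturbation of a linear objective is analyzed by Abernethy et al. (2014) and Berthet et al. (2020). A square root of the dimension also governs random partitions of Euclidean space (Charikar et al., 1998; Lee & Naor, 2005). The new difficulty here is nonlinear dependence on arbitrarily many leader variables. Gaussian noise in $v$ then destroys accuracy, and Lipschitz maps between Hilbert spaces need not be uniformly approximable by maps with bounded second derivative (Wells, 1969).

**Sources of the techniques.** (A) Nested logit is due to McFadden (1978), and exponential weights on a hierarchy of nets appear in online learning (Gaillard & Gerchinovitz, 2015). (B) Differences of tilted value functions underlie penalty methods (Kwon et al., 2024). (C) We use the envelopes of Lasry & Lions (1986) in the symmetric form of Bernard (2010). (D) Averaging over the lines of a cube follows Assouad (1983).

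## 3 DISTRIBUTIONAL FOLLOWERS

### 3.1 PROBLEM FORMULATION

Write $\Delta_v(\theta)=\ell(v,\theta)-\min\ell(v,\cdot)$.

**Definition 3.1.** A *follower* assigns a probability measure $\rho_v$ on $\mathbb R^d$ to each triple $(\ell,f,v)$. Its hyper-objective is $J(v)=\mathbb E_{\rho_v}f$. The follower is

- *$\delta$-accurate* if $\mathbb E_{\rho_v}\Delta_v\le\delta$ for all $(\ell,f,v)$;
- *value-only* if $\rho_v$ is a function of the pair $(\ell(v,\cdot),f)$;
- *selection-free* if $\rho_v$ is a function of the pair $(\ell,v)$.

Let $\Lambda_1(J)$ and $\Lambda_2(J)$ be the Lipschitz constants of $J$ and $\nabla J$ on the unit ball, with $\Lambda_2=\infty$ if $J$ is not differentiable. So $\Lambda_2$ is the constant $L_J$ above.

The *optimal constant* for a type of follower is $\inf\sup_{\ell,f}\Lambda_k(J)$, with the infimum over $\delta$-accurate followers of that type. For the Gibbs follower we use the more generous quantity $\sup_{\ell,f}\inf_\tau\Lambda_k(J_\tau)$, where $\tau$ ranges over temperatures that are $\delta$-accurate for the given $\ell$.

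### 3.2 THREE ALTERNATIVES TO THE GIBBS FOLLOWER

**Nested logit.** Choose a coarse region of $\theta$-space by a logit rule, then a subregion of half the radius, and so on. Halve the temperature at each level. This follower is value-only and selection-free.

**Jittered Gibbs.** Draw $Z\sim\mathcal N(0,I_p)$ and then $\theta\sim\pi_{v+\sigma Z}$. This follower is selection-free and needs only a Gibbs sampler. Its hypergradient is $\mathbb E[f(\theta)Z]/\sigma$.

**Linearized jitter.** On a finite net, apply the logit rule to $\ell(v,\theta)+\sigma\langle Z,\nabla_v\ell(v,\theta)\rangle$ and average over $Z$. Then smooth the logarithm of each probability separately as a function of $v$, and renormalize. This follower is selection-free, and its guarantee does not depend on $p$.

## 4 THEORETICAL ANALYSIS UNDER NONCONVEXITY

### 4.1 ASSUMPTIONS

Fix $L\ge L_0$, where $L_0$ is a sufficiently large absolute constant. Below, $c,C>0$ depend only on $L$, and $B_r$ is the closed ball of radius $r$ about the origin.

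**Assumption 4.1.** The lower objective is $C^2$ on $\mathbb R^p\times\mathbb R^d$ and satisfies

$$\|\nabla^2\ell\|\le L,\qquad \|\nabla_\theta\ell(v,0)\|\le L,\qquad \nabla^2_{\theta\theta}\ell(v,\theta)\succeq I\ \text{ for }\|\theta\|\ge L.$$

The upper objective $f:\mathbb R^d\to\mathbb R$ is $C^2$ with $|f|,\|\nabla f\|,\|\nabla^2f\|\le1$.

The conditions on $\ell$ are those of Anonymous (2026) for the population loss, normalized and imposed for all $v$. Put $R=L^2+2L$ and $M=R^2+2$. Part (b) of the next lemma is the standard entropy estimate (cf. Raginsky et al., 2017).

**Lemma 4.2.** *(a) All minimizers of $\ell(v,\cdot)$ lie in $B_R$, and $\Delta_v(\theta)\le\Delta_w(\theta)+2LR\|v-w\|$ for $\theta\in B_R$.*

*(b) If $\tau d\le1$, then $\mathbb E_{\pi_v}\|\theta\|^2\le M$ and $\mathbb E_{\pi_v}\Delta_v\le\frac{\tau d}2\big(L+\log\frac M{\tau d}\big)$. In particular, the temperature $\tau_G=c\delta/(d\log(1/\delta))$ is $\delta/2$-accurate for $\delta\le10^{-3}$ and small enough $c$.*

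### 4.2 MAIN RESULT

**Theorem 4.3.** *Let $p,d\ge1$, $n=\min\{p,d\}$ and $0<\delta\le10^{-3}$. Under Assumption 4.1, the optimal constants are as follows, up to factors depending only on $L$.*

| | Unrestricted | Value-only | Selection-free | Both | Gibbs |
|---|---|---|---|---|---|
| $\Lambda_1$ | $1/\delta$ | $1/\delta$ | $\sqrt n/\delta$ | $d/\delta$ | $d\log(1/\delta)/\delta$ |
| $\Lambda_2$ | $1/\delta^2$ | $d/\delta^2$ | $n/\delta^2$ (†) | $d^2/\delta^2$ | $d^2\log^2(1/\delta)/\delta^2$ |

*The upper bound in (†) is asserted only if $p\le d/\delta$ or $d\delta^2\log^4(1/\delta)\le1$. For all $p$ and $d$, that entry lies between $cn/\delta^2$ and*

$$C\Big(\frac n{\delta^2}+\min\Big\{\frac p\delta,\ \Big(\frac{d\log(1/\delta)}\delta\Big)^{4/3}\Big\}\Big). \tag{2}$$

*All upper bounds hold on the whole of $\mathbb R^p$.*

The condition in (†) covers every problem with $p\le d$. For each $d$, it also covers all sufficiently small $\delta$, uniformly in $p$.

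**Remark 4.4.** The last three columns are unchanged for objectives $f(v,\theta)$ whose values and first two derivatives are bounded by 1. Their upper-bound proofs use only that $f$ is bounded and Lipschitz in $\theta$. They therefore apply to directional derivatives of $f$ in $v$ as well, and the product rule gives the claim.

The second row governs the outer loop of VCHD when hypergradients are exact. Let $\mathcal V\subset\mathbb R^p$ be compact and convex, and let $r$ be an affine leader cost with $|r|\le1$ on $\mathcal V$. The follower sees neither. Consider

$$v_{k+1}=\Pi_{\mathcal V}\big(v_k-\beta\nabla(J+r)(v_k)\big),\qquad \mathcal G_k=(v_k-v_{k+1})/\beta.$$

**Corollary 4.5.** *In the setting of Theorem 4.3, fix a column, let $\Lambda$ be its second entry, and let $\varepsilon>0$.*

*(a) Some $\delta$-accurate follower of that type and some $\beta$ give $\frac1K\sum_{k<K}\|\mathcal G_k\|^2\le\varepsilon$ on every instance once $K\ge C\Lambda/\varepsilon$. The selection-free column requires the condition in (†).*

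*(b) Take any $\delta$-accurate follower of that type with $C^1$ hyper-objectives, and any $\beta>0$. For some instance and starting point, either the iterates alternate forever between two distinct points, or $\|\mathcal G_k\|^2>\varepsilon$ for all $k<\lfloor c\Lambda/\varepsilon\rfloor$.*

### 4.3 PROOF SKETCH

**Step 1: Store many decisions in one landscape.** The unit ball holds $3^d$ well-separated wells. Label them by ternary strings. Each digit of the label is then a smooth function of $\theta$ and can serve as an upper objective.

**Step 2: Change one decision cheaply.** Give each of $m$ digits a stake of order $\delta/m$. An accurate follower gets most digits right. A selection-free follower cannot know which digit the leader cares about. Controlling all $m$ digits from one Euclidean variable allows slope $m^{-1/2}$ per digit, so a digit flips within distance $O(\delta/\sqrt m)$. A value-only follower also cannot know which digit the leader controls. That digit can then have slope 1, and it flips within distance $O(\delta/m)$.

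**Step 3: Remove the logarithm.** The Gibbs follower pays entropy of order $d$ at each of $\log(1/\delta)$ spatial scales. Choices at fine scales hardly affect $f$. Nested logit makes them at lower temperatures, so the losses form a geometric series.

**Step 4: Use the dependence on the leader.** Jitter of size $\sigma$ gives curvature $\sigma^{-2}$. To first order it costs only $\sigma\sqrt n$ in accuracy, by Gaussian comparison. Linearizing avoids the second-order cost $\sigma^2p$, but leaves log-probabilities that are only within a constant of smooth functions. This is enough, because changing probabilities by constant factors changes suboptimality by a constant factor.

## 5 HARD EXAMPLES

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[4,\infty)$. Fix a smooth compactly supported $\kappa:\mathbb R\to[-3,3]$ equal to the identity on $[-2,2]$. Set

$$\ell_0(\theta)=\big(1-\chi(\|\theta\|^2/9)\big)\|\theta\|^2,\qquad b_u(\theta)=\chi(144\|\theta-u\|^2).$$

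Then $\ell_0\ge0$ vanishes on $B_3$ and equals $\|\theta\|^2$ outside $B_6$. The bump $b_u$ equals 1 within distance $1/12$ of $u$ and vanishes at distance at least $1/6$. Fix an absolute $c_0>0$ such that $c_0b_u$ is an admissible upper objective.

We say that $J$ *bends by $\alpha$ at spacing $h$* if

$$J(v+he)+J(v-he)-2J(v)\ge\alpha$$

for some $v$ and unit vector $e$ with $v\pm he\in B_1$. This implies $\Lambda_1\ge\alpha/(2h)$ and $\Lambda_2\ge\alpha/h^2$.

### 5.1 TWO NARROW WELLS

Let $u\in\mathbb R^d$ be a unit vector, and take

$$\ell(v,\theta)=\ell_0(\theta)-4\delta\sum_\pm\chi\big(\|\theta\pm u\|^2/\delta\big)-\kappa(v_1)\big(b_u(\theta)-b_{-u}(\theta)\big),\qquad f=c_0b_u. \tag{3}$$

**Proposition 5.1.** *Let $\delta\le10^{-3}$. If the Gibbs follower for (3) is $\delta$-accurate at $v=0$, then $\tau\le16\delta/(d\log(1/\delta))$, and $J_\tau$ bends by $c_0/4$ at spacing $4\tau$.*

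For $p=1$, the jittered follower has $\Lambda_2=O(\delta^{-2})$ on this same instance, for every $d$.

### 5.2 A MENU OF WELLS

By volume, a maximal $1/3$-separated subset of $B_1\subset\mathbb R^d$ has at least $3^d$ points. Given a label set $X$ with $|X|\le3^d$, assign distinct such points to the labels and write $b_x$ for the corresponding bumps. Given $\varphi:X\to[0,1]$ and affine costs $g_x(v)$ with $|g_x(0)|\le1$ and $\|\nabla g_x\|\le1$, define

$$\ell(v,\theta)=\ell_0(\theta)+\sum_xb_x(\theta)\big(\kappa(g_x(v))-4\big),\qquad f=c_0\sum_x\varphi(x)b_x. \tag{4}$$

At most one bump is nonzero at any point. Hence (3) and (4) satisfy Assumption 4.1 with an absolute constant $L_0$. Both losses are affine in $v$ on the unit ball, as in data reweighting.

**Proposition 5.2.** *Let $\delta\le10^{-3}$ and $\eta=100\delta$. For every $\delta$-accurate follower, there are instances (4) on which $J$ bends*

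*(a) by $c_0$ at spacing $2\eta$;*

*(b) by $c_0$ at spacing $2\eta/\sqrt n$, if the follower is selection-free;*

*(c) by $c_0$ at spacing $2\eta/d$, if it is selection-free and value-only;*

*(d) by $c_0/d$ at spacing $\eta/d$, if it is value-only.*

## 6 CONCLUSION

Among value-only, selection-free followers, the Gibbs follower misses the optimal smoothness by a factor of order $\log^2(1/\delta)$. The larger cost lies in the two restrictions themselves: for $p=d$, each multiplies the optimal constant by $d$.

One case is not settled. When both conditions in (†) fail, our bounds on that entry differ by a factor of at most $C(d\delta^2\log^4(1/\delta))^{1/3}$. Also, our results concern the hyper-objective and the outer loop. We make no claim about the cost of sampling, and the net-based followers use exponentially many points.

## A APPENDIX: PROOFS

Primes denote derivatives along a unit-speed line in $v$. We repeatedly use that $\nabla_v\ell$ is $L$-Lipschitz in $\theta$ and that $|\ell''|\le L$. If $J$ is $C^1$ and $J'$ is $\Gamma$-Lipschitz on every line, then $\nabla J$ is $3\Gamma$-Lipschitz, because $J+\Gamma\|v\|^2/2$ is convex and $2\Gamma$-smooth.

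We use two published results.

**Sudakov–Fernique inequality** (Vitale, 2000). If Gaussian vectors $X,Y$ have equal means and $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$ for all $i,j$, then $\mathbb E\max_iX_i\le\mathbb E\max_iY_i$. By monotone convergence, this extends to continuous processes on $\mathbb R^d$.

**Prékopa's theorem** (Prékopa, 1973). The convolution of a log-concave function with a Gaussian density is log-concave.

### A.1 PROOF OF LEMMA 4.2 AND THE GIBBS UPPER BOUND

Integrating the Hessian along a ray with unit direction $e$ gives

$$\langle\nabla_\theta\ell(v,se),e\rangle\ge-L-L\min\{s,L\}+(s-L)_+\ge s-R.$$

So $\ell(v,\cdot)$ grows quadratically and its minimizers lie in $B_R$. Let $\theta^\star$ be one of them. For $\theta\in B_R$, the function $\ell(\cdot,\theta)-\ell(\cdot,\theta^\star)$ is $2LR$-Lipschitz. This proves (a).

Integration by parts gives

$$\tau d=\mathbb E_{\pi_v}\langle\theta,\nabla_\theta\ell\rangle\ge\tfrac12\mathbb E_{\pi_v}\|\theta\|^2-\tfrac12R^2,$$

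which is the moment bound. The entropy of $\pi_v$ is therefore at most $\frac d2\log(2\pi eM/d)$. The law $\mathcal N(\theta^\star,\tau I)$ has entropy $\frac d2\log(2\pi e\tau)$ and expected suboptimality at most $L\tau d/2$. Since $\pi_v$ minimizes expected loss minus $\tau$ times entropy, (b) follows. □

Differentiation under the integral is justified by the quadratic growth, and gives

$$J_\tau'=-\tau^{-1}\operatorname{Cov}(f,\ell'),\qquad J_\tau''=\tau^{-2}\,\mathbb E\big[(f-J_\tau)(\ell'-\mathbb E\ell')^2\big]-\tau^{-1}\operatorname{Cov}(f,\ell'').$$

Since $\operatorname{Var}\ell'\le L^2M$, the temperature $\tau_G$ gives $\Lambda_k\le C\tau_G^{-k}$ for $k=1,2$.

### A.2 PROOF OF PROPOSITION 5.1

Let $W_\pm$ be the balls of radius $2\sqrt\delta<1/12$ about $\pm u$. Outside them $\Delta_0\ge4\delta$. Accuracy and symmetry give $\pi_0(W_\pm)\ge3/8$, and hence $\pi_0(B_{1/2})\le1/4$.

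The function $\ell(0,\cdot)$ is at least $-4\delta$ everywhere and vanishes on $B_{1/2}$. Comparing masses yields

$$2(2\sqrt\delta)^de^{4\delta/\tau}\ge3\cdot2^{-d}.$$

So $e^{4\delta/\tau}\ge(4\sqrt\delta)^{-d}\ge\delta^{-d/4}$, which is the bound on $\tau$. In particular $8\tau\le1$.

Regard $J_\tau$ as a function of $v_1$. We have $J_\tau(0)\ge3c_0/8$ and $J_\tau(-8\tau)\ge0$. Moving from $v_1=0$ to $v_1=-4\tau$ multiplies the unnormalized density by $e^4$ on $W_-$, and by at most 1 where $f\ne0$. Thus $J_\tau(-4\tau)\le\frac83e^{-4}c_0\le c_0/20$. The second difference is at least $3c_0/8-c_0/10\ge c_0/4$. □

### A.3 PROOF OF PROPOSITION 5.2

For $\|v\|\le1$, the minimum of (4) is $g_{\min}-4$, where $g_{\min}=\min_xg_x(v)\le2$. Put $P(x)=\mathbb E_{\rho_v}b_x$. Then $\sum_xP(x)\le1$ and $J=c_0\sum_xP(x)\varphi(x)$. Accuracy implies

$$\sum_xP(x)(g_x-g_{\min})+\Big(1-\sum_xP(x)\Big)\le\delta. \tag{5}$$

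**An averaging argument.** Let $m\le d$ and $X=\{-1,0,1\}^m$. For $y\in X$ define the costs

$$g_x^y=\frac\eta m\big(\|x\|^2-2\langle x,y\rangle\big).$$

They satisfy $|g_x^y|\le3\eta\le1$ and $g_x^y-g_{\min}^y=\eta\|x-y\|^2/m$.

Suppose that for each $y$ we are given a response $P_y$ satisfying (5) for these costs. Let $q_j(y)=1-\sum_{x:x_j=y_j}P_y(x)$. Since $\eta\le1$,

$$\frac1m\sum_jq_j(y)\le\Big(1-\sum_xP_y(x)\Big)+\frac1m\sum_xP_y(x)\|x-y\|^2\le\frac\delta\eta=0.01.$$

Average over $y$. We obtain an index $j$ and strings $y^-,y^0,y^+$ that agree outside coordinate $j$, have $j$-th entries $-1,0,1$, and satisfy $q_j(y^-)+q_j(y^0)+q_j(y^+)\le0.03$.

Take $\varphi(x)=x_j^2$. Since $|\sum_xP_y(x)\varphi(x)-y_j^2|\le q_j(y)$,

$$\sum_x\big(P_{y^+}+P_{y^-}-2P_{y^0}\big)(x)\,\varphi(x)\ge1.94. \tag{6}$$

**Parts (a) and (b).** For $m\le n$, use the single lower objective with costs

$$g_x(v)=\frac\eta m\|x\|^2-\frac1{\sqrt m}\sum_{i\le m}x_iv_i.$$

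At $v^y=(2\eta y/\sqrt m,0)\in B_1$ these costs equal $g^y$. Let $P_y$ be the response there.

For a selection-free follower, $P_y$ does not depend on $\varphi$. Then (6) with $m=n$ proves (b). For an arbitrary follower, take $m=1$. Now $\varphi(x)=x_1^2$ can be fixed before the responses are defined, and (6) proves (a).

**Part (c).** Take $m=d$, and let $P_y$ be the response to the constant costs $g^y$. Find $j$ and $y^0$ as above. Now use the instance $g_x(v)=g_x^{y^0}-x_jv_1$. At $v_1=0$ and $v_1=\pm2\eta/d$, its costs are $g^{y^0}$ and $g^{y^\pm}$. The follower depends only on these values, so (6) applies.

**Part (d).** Take $X=\{-1,1\}^d\cup\{o\}$. Fix $\varphi=1$ on the cube and $\varphi(o)=0$. For $y\in\{-1,0,1\}^d$, use the costs

$$g_x^y=-\eta\langle x,y\rangle/d\quad(x\ne o),\qquad g_o^y=-\eta/2.$$

Let $P_y$ be the response to these constant costs, and put $\Psi(y)=\sum_{x\ne o}P_y(x)$. By (5), $\Psi(0)\le0.02$, while $\Psi(y)\ge0.98$ for every $y\in\{-1,1\}^d$.

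Starting from $y=0$, replace the coordinates one at a time by independent uniform signs. The expected increment of $\Psi$ at step $j$ is half an expected second difference in coordinate $j$. These increments sum to at least $0.96$. So for some $j$ and some $y$ with $y_j=0$,

$$\Psi(y+e_j)+\Psi(y-e_j)-2\Psi(y)\ge1/d.$$

The instance with $g_x(v)=g_x^y-x_jv_1$ for $x\ne o$ and $g_o=-\eta/2$ realizes these three cost vectors at $v_1=0,\pm\eta/d$. □

### A.4 THE NESTED LOGIT FOLLOWER

**Construction.** Put $r_k=2^{-k}R$. Let $H$ be the least integer with $Lr_H^2\le\delta/2$, so that $H\le C\log(1/\delta)$. Choose sets $\{0\}=\mathcal N_0\subset\dots\subset\mathcal N_H$, where $\mathcal N_k$ is a maximal subset of $B_R$ with pairwise distances greater than $r_k$.

Form a tree whose $k$-th level is $\mathcal N_k$, attaching each node to a nearest node of the previous level. Each internal node has at least one child and, by volume, at most $5^d$. The leaves below a level-$k$ node have diameter at most $4r_k$. For every $v$, some leaf lies within $r_H$ of a minimizer and has $\Delta_v\le\delta/4$.

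Put $\tau_0=\delta/(8d\log5)$ and $\tau_k=2^{-k}\tau_0$. Fix a tilt $\gamma\in[0,\delta/4]$. At a leaf $u$, set $V_u=\ell(v,u)+\gamma f(u)$. At an internal level-$k$ node $u$ with children $z$, set

$$V_u=-\tau_k\log\sum_ze^{-V_z/\tau_k},\qquad q_z=e^{(V_u-V_z)/\tau_k}.$$

Let $\rho_v^\gamma$ be the law of the leaf reached from the root with these transition probabilities. Write $V^\gamma$ for the root value and $J^\gamma=\mathbb E_{\rho_v^\gamma}f$.

**Lemma A.1.** *The law $\rho_v^\gamma$ is $(\delta/2+2\gamma)$-accurate. Moreover $\partial_\gamma V^\gamma=J^\gamma$, $\nabla V^\gamma=\mathbb E_{\rho_v^\gamma}\nabla_v\ell$, and*

$$|(V^\gamma)''|\le C/\tau_0,\qquad |(J^\gamma)'|\le C/\tau_0,\qquad |(J^\gamma)''|\le C/\tau_0^2,$$

$$\big((J^\gamma)'\big)^2\le\frac{32R^2}{\tau_0}\big(L-(V^\gamma)''\big). \tag{7}$$

*Proof.* We have $V_u\le\min_zV_z$. Also $\sum_zq_zV_z-V_u$ equals $\tau_k$ times the entropy of $q$, which is at most $d\log5$. Summing over levels, the expected leaf value exceeds the least leaf value by at most $\delta/4$. This proves the accuracy claim.

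The first derivative of $V_u$, in $v$ or in $\gamma$, is the $q$-average of those of its children. This gives both identities. It also shows that $V_u'$ is an average of $\ell'$ over the leaves below $u$. Hence the score $s_z=(\log q_z)'=(V_u'-V_z')/\tau_k$ satisfies

$$|s_z|\le4Lr_k/\tau_k=4LR/\tau_0=:\bar s.$$

Since $\sum_zq_zs_z=0$, a second differentiation gives

$$V_u''=\sum_zq_zV_z''-\tau_k\sum_zq_zs_z^2. \tag{8}$$

Thus $|V_u''|\le L+2\tau_k\bar s^2$, and consequently $|s_z'|\le2L/\tau_k+3\bar s^2$.

Let $J_u$ be the expected value of $f$ for a descent started at $u$. Then $J_u=\sum_zq_zJ_z$ and $|J_z-J_u|\le4r_k$. Using $\sum_zq_z'=\sum_zq_z''=0$, we get

$$J_u'=\sum_zq_zJ_z'+\sum_zq_zs_z(J_z-J_u),$$

$$J_u''=\sum_zq_zJ_z''+2\sum_zq_zs_zJ_z'+\sum_zq_z(s_z^2+s_z')(J_z-J_u).$$

The first recursion gives $|J_u'|\le8\bar sr_k$. In the second, the last two sums total at most $24\bar s^2r_k+8LR/\tau_0$ in absolute value. Summing over levels and using $H\le C/\tau_0$ bounds $(J^\gamma)''$.

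Finally, let $s_{(k)}$ be the score of the random transition out of level $k$. The first recursion and Cauchy–Schwarz give

$$\big((J^\gamma)'\big)^2\le\Big(\sum_k4r_k\,\mathbb E|s_{(k)}|\Big)^2\le\sum_k\frac{16r_k^2}{\tau_k}\cdot\sum_k\tau_k\,\mathbb Es_{(k)}^2.$$

The first factor is at most $32R^2/\tau_0$. By (8), the second equals $\mathbb E\ell''-(V^\gamma)''$. This proves (7). □

**Both restrictions.** The follower $\rho_v^0$ is value-only and selection-free. Lemma A.1 gives $\Lambda_k\le C(d/\delta)^k$.

**Value-only followers.** Average $\rho_v^\gamma$ over $\gamma$ uniform in $[0,\delta/4]$. The result is value-only and $\delta$-accurate, with

$$J=\frac4\delta\big(V^{\delta/4}-V^0\big).$$

Both root values have gradients that average $\nabla_v\ell$ over $B_R$. Therefore $\Lambda_1\le8LR/\delta$. Lemma A.1 also gives $\Lambda_2\le C/(\delta\tau_0)\le Cd/\delta^2$.

### A.5 THE JITTERED GIBBS FOLLOWER

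**Lemma A.2.** *For $\tau=\tau_G$ and $\sigma=c\min\{\delta/\sqrt n,\sqrt{\delta/p}\}$, the jittered follower is $\delta$-accurate, with $\Lambda_1\le1/\sigma$ and $\Lambda_2\le2/\sigma^2$.*

*Proof.* Its hyper-objective is $\mathbb EJ_\tau(v+\sigma Z)$, and $|J_\tau|\le1$. Differentiating the Gaussian density gives both derivative bounds.

For accuracy, let $w=v+\sigma Z$ and $\theta\sim\pi_w$. Put $a(\cdot)=\nabla_v\ell(v,\cdot)$, and let $\theta^\star$ minimize $\ell(v,\cdot)$. Taylor expansion at $v$ gives

$$\Delta_v(\theta)\le\Delta_w(\theta)+\sigma\langle Z,a(\theta^\star)-a(\theta)\rangle+L\sigma^2\|Z\|^2.$$

Since $\mathbb EZ=0$, the inner product has expectation $E=\mathbb E\langle Z,a(0)-a(\theta)\rangle$. Cauchy–Schwarz gives $E\le L\sqrt{pM}$.

For a bound in terms of $d$, let $\tilde Z\sim\mathcal N(0,I_d)$. As $a$ is $L$-Lipschitz, Sudakov–Fernique gives

$$\begin{aligned}E&\le M\sqrt d+\mathbb E\sup_\vartheta\big[\langle Z,a(0)-a(\vartheta)\rangle-\sqrt d\,\|\vartheta\|^2\big]\\&\le M\sqrt d+\mathbb E\sup_\vartheta\big[L\langle\tilde Z,\vartheta\rangle-\sqrt d\,\|\vartheta\|^2\big]=\big(M+L^2/4\big)\sqrt d.\end{aligned}$$

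Hence $\mathbb E\Delta_v\le\delta/2+C\sigma\sqrt n+L\sigma^2p\le\delta$. □

### A.6 THE FIRST-ORDER BOUND FOR EVERY LEADER DIMENSION

**Lemma A.3.** *For every $p$, some $\delta$-accurate selection-free follower has $\Lambda_1\le C\sqrt d/\delta$.*

*Proof.* Put $U(w)=V^0(w)-\ell(w,0)$ and $Q=2LI-\nabla^2U$. Lemma A.1 gives $\|\nabla U\|\le LR$ and $Q\succeq LI-\nabla^2V^0\succeq0$. Let $\lambda=\delta/(4L^2R^2)$, so that $2L\lambda\le1/2$. Respond to $v$ with $\rho_{w(v)}^0$, where

$$w(v)=\arg\min_w\Big\{\frac{\|w-v\|^2}{2\lambda}-U(w)\Big\}.$$

This problem is strongly convex, and its solution satisfies $w-\lambda\nabla U(w)=v$. Thus $\|w-v\|\le\lambda LR$, and Lemma 4.2(a) shows that the response is $\delta$-accurate.

By the inverse function theorem, $Dw=((1-2L\lambda)I+\lambda Q)^{-1}$. For a unit vector $e$ and $z=(Dw)e$,

$$\lambda z^\top Qz=\langle z,e\rangle-(1-2L\lambda)\|z\|^2\le\|z\|-\tfrac12\|z\|^2\le\tfrac12.$$

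Now (7) gives $\langle\nabla J^0(w),z\rangle^2\le16R^2/(\tau_0\lambda)\le Cd/\delta^2$. □

### A.7 ENVELOPES AND THE UNRESTRICTED FOLLOWER

For $\psi:\mathbb R^p\to\mathbb R$ of at most linear growth, define

$$\psi^t(v)=\sup_w\Big\{\psi(w)-\frac{\|v-w\|^2}{2t}\Big\},\qquad \psi_t(v)=\inf_w\Big\{\psi(w)+\frac{\|v-w\|^2}{2t}\Big\},$$

and $\mathcal E_t\psi=((\psi^t)_{2t})^t$. Both operations preserve linear growth. The following is a form of the result of Bernard (2010).

**Lemma A.4.** *The function $\mathcal E_t\psi$ is $C^1$ with $3/t$-Lipschitz gradient. If $\psi\le q$ for a quadratic $q$ with Hessian $I/(4t)$, then $\mathcal E_t\psi\le q$. If $\psi\ge q$ for a quadratic with Hessian $-I/(4t)$, then $\mathcal E_t\psi\ge q$.*

*Proof.* The function $(\psi^t)_{2t}-\|\cdot\|^2/(4t)$ is concave. So $G=\|\cdot\|^2/(2t)-(\psi^t)_{2t}$ is $1/(2t)$-strongly convex, and its conjugate $G^*$ has $2t$-Lipschitz gradient. The first claim follows from $\mathcal E_t\psi(v)=G^*(v/t)-\|v\|^2/(2t)$.

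On the quadratic $\|v-v_0\|^2/(2s)+\text{const}$ with $s=\pm4t$, the three operations send $s$ to $s-t$, then $s+t$, then $s$. So $\mathcal E_t$ fixes these quadratics. Since $\mathcal E_t$ preserves order, the other claims follow. □

**Unrestricted followers.** Choose any minimizer $\theta^\star(w)$ for each $w$, and put $\psi(w)=f(\theta^\star(w))$. Define $t$ by $8LR\sqrt t=\delta$.

Fix $v$. Let $\alpha_-$ and $\alpha_+$ be the minimum and maximum of $f$ on the compact set $\{\Delta_v\le\delta\}$. By Lemma 4.2(a), $\psi(w)\in[\alpha_-,\alpha_+]$ whenever $\|w-v\|\le4\sqrt t$. Since $|f|\le1$, every $w$ satisfies

$$\alpha_--\frac{\|w-v\|^2}{8t}\le\psi(w)\le\alpha_++\frac{\|w-v\|^2}{8t}.$$

Lemma A.4 gives $\mathcal E_t\psi(v)\in[\alpha_-,\alpha_+]$. A mixture of two points of $\{\Delta_v\le\delta\}$ therefore realizes $J(v)=\mathcal E_t\psi(v)$. This follower has $\Lambda_2\le3/t\le C/\delta^2$.

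### A.8 THE SECOND-ORDER BOUND FOR EVERY LEADER DIMENSION

**Proposition A.5.** *For every $p$, some $\delta$-accurate selection-free follower has*

$$\Lambda_2\le C\Big(\frac d{\delta^2}+\Big(\frac{d\log(1/\delta)}\delta\Big)^{4/3}\Big).$$

*Proof.* Let $\theta_1,\dots,\theta_N$ be the leaves from Section A.4, so that $\log N\le Cd\log(1/\delta)$. Put

$$g_i(v)=\ell(v,\theta_i)-\ell(v,0),\qquad a_i=\nabla g_i.$$

Then $\|a_i\|\le LR$, and $a_i$ is $2L$-Lipschitz. Let $A(v)$ be the matrix with rows $a_i(v)$. Take

$$\tau=\frac{c\delta}{d\log(1/\delta)},\qquad \sigma=\min\Big\{\frac{c\delta}{\sqrt d},\ \tau^{2/3}\Big\}.$$

For $y\in\mathbb R^N$ and $A\in\mathbb R^{N\times p}$, define

$$S_i(y)=\frac{e^{-y_i/\tau}}{\sum_je^{-y_j/\tau}},\qquad F_i(y,A)=\log\mathbb E\,S_i(y+\sigma AZ),\qquad \psi_i(v)=F_i(g(v),A(v)).$$

Note that $\sum_ie^{\psi_i}=1$.

**Step 1: Three properties of $F_i$.** First, directly from the definition,

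$$|F_i(y,A)-F_i(\bar y,A)|\le2\|y-\bar y\|_\infty/\tau. \tag{9}$$

Second, let $A$ and $\bar A$ have rows of norm at most $LR$. We have

$$\partial_j\partial_kS_i=\tau^{-2}S_i\big[(1_{i=j}-S_j)(1_{i=k}-S_k)-S_j(1_{j=k}-S_k)\big],$$

so $\sum_{j,k}|\partial_j\partial_kS_i|\le6S_i/\tau^2$. Let $A_s=(1-s)A+s\bar A$, with rows $a_{s,k}$. Gaussian integration by parts gives

$$\frac d{ds}\mathbb ES_i(y+\sigma A_sZ)=\sigma^2\sum_{j,k}\langle\bar a_j-a_j,a_{s,k}\rangle\,\mathbb E\,\partial_j\partial_kS_i(y+\sigma A_sZ).$$

Dividing by $\mathbb ES_i$ and integrating over $s\in[0,1]$ yields

$$|F_i(y,A)-F_i(y,\bar A)|\le\frac{6LR\sigma^2}{\tau^2}\max_j\|a_j-\bar a_j\|. \tag{10}$$

Third, $x\mapsto S_i(y+Ax)$ is log-concave. By Prékopa's theorem, $x\mapsto F_i(y+Ax,A)$ is concave. Adding $\|x\|^2/(2\sigma^2)$ turns it into the logarithm of a Laplace transform, which is convex. Therefore

$$-\sigma^{-2}I\preceq\nabla_x^2F_i(y+Ax,A)\preceq0. \tag{11}$$

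**Step 2: Each $\psi_i$ is within 1 of a smooth function.** Comparing with $F_i(0,0)=-\log N$ through (9) and (10) shows that $\psi_i$ has at most linear growth.

Fix $v$, and let $\xi_i$ be the gradient at $x=0$ of $F_i(g(v)+A(v)x,A(v))$. In $\psi_i(v+x)$, replace $A(v+x)$ by $A(v)$ using (10). Then replace $g(v+x)$ by $g(v)+A(v)x$ using (9), and apply (11). This gives

$$|\psi_i(v+x)-\psi_i(v)-\langle\xi_i,x\rangle|\le\frac{12L^2R\sigma^2}{\tau^2}\|x\|+\Big(\frac{2L}\tau+\frac1{2\sigma^2}\Big)\|x\|^2\le1+\Gamma\|x\|^2,$$

where

$$\Gamma=C\Big(\frac{\sigma^4}{\tau^4}+\frac1\tau+\frac1{\sigma^2}\Big)\le C\Big(\frac d{\delta^2}+\tau^{-4/3}\Big).$$

Put $t=1/(8\Gamma)$ and $\phi_i=\mathcal E_t\psi_i$. Apply Lemma A.4 to the two bounding quadratics and evaluate at $x=0$. We obtain $|\phi_i-\psi_i|\le1$ everywhere, and $\nabla\phi_i$ is $24\Gamma$-Lipschitz.

Define the follower by

$$\rho_v(\theta_i)=e^{\phi_i(v)}/\mathcal Z(v),\qquad \mathcal Z=\sum_ie^{\phi_i}\in[e^{-1},e].$$

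It does not depend on $f$.

**Step 3: Accuracy.** For every $y$, the entropy bound gives $\sum_iS_i(y)y_i\le\min_iy_i+\tau\log N$. Apply this at $y=g+\sigma AZ$ and take expectations:

$$\sum_ie^{\psi_i}(g_i-g_{\min})\le\tau\log N+\sigma\,\mathbb E\max_i\langle-a_i,Z\rangle\le\tau\log N+\sigma LR\sqrt d.$$

The last step is Sudakov–Fernique, since $\|a_i-a_j\|\le L\|\theta_i-\theta_j\|$. The terms on the left are nonnegative, and $\rho_v(\theta_i)\le e^2e^{\psi_i}$. The best leaf has $\Delta_v\le\delta/4$. So the follower is $\delta$-accurate if $c$ is small enough.

**Step 4: Smoothness.** Along a line with unit direction $\omega$, we have $\phi_i(v+s\omega)\ge\phi_i(v)+s\phi_i'-12\Gamma s^2$. Hence

$$\mathbb E_{\rho_v}e^{s\phi'}\le e^{12\Gamma s^2}\,\frac{\mathcal Z(v+s\omega)}{\mathcal Z(v)}\le e^{2+12\Gamma s^2}.$$

Taking $s=\pm\Gamma^{-1/2}$ and using $x^2\le e^x+e^{-x}$ gives $\mathbb E_{\rho_v}(\phi')^2\le C\Gamma$.

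The derivative $J'=\operatorname{Cov}(f,\phi')$ is locally Lipschitz and bounded by $C\sqrt\Gamma$. Almost everywhere on the line,

$$|J''|=\Big|\mathbb E\big[(f-J)(\phi'-\mathbb E\phi')^2\big]+\operatorname{Cov}(f,\phi'')\Big|\le C\Gamma.$$

Thus $\Lambda_2\le C\Gamma$. □

### A.9 PROOFS OF THEOREM 4.3 AND COROLLARY 4.5

*Proof of Theorem 4.3.* Propositions 5.1 and 5.2 give every lower bound. The upper bounds come from the following places.

- Section A.1 gives the Gibbs column.
- Section A.4 gives the columns "Both" and "Value-only", and hence the unrestricted bound on $\Lambda_1$.
- Section A.7 gives the unrestricted bound on $\Lambda_2$.
- Lemma A.2 for $p\le d$ and Lemma A.3 for $p>d$ give the selection-free bound on $\Lambda_1$.

For (†), Lemma A.2 gives $\Lambda_2\le C(n/\delta^2+p/\delta)$. This is $O(n/\delta^2)$ when $p\le d/\delta$, and in particular when $p\le d$. If $p>d$, then $n=d$, and Proposition A.5 completes (2). The term with exponent $4/3$ is at most $d/\delta^2$ exactly when $d\delta^2\log^4(1/\delta)\le1$. □

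*Proof of Corollary 4.5.* For (a), take the follower constructed above and $\beta=c/\Lambda$. The descent lemma shows that step $k$ lowers $J+r$ by at least $\beta\|\mathcal G_k\|^2/2$. Since $|J+r|\le2$ on $\mathcal V$, summing proves the claim.

For (b), Proposition 5.1 or 5.2 gives an instance and a line on which $j(s)=J(v+se)$ satisfies

$$j(h)+j(-h)-2j(0)\ge\Gamma h^2,\qquad \Gamma=c\Lambda.$$

The mean value theorem, applied to $j(s)+j(-s)-\Gamma s^2$, gives $s_0<s_1$ with $j'(s_1)-j'(s_0)\ge\Gamma(s_1-s_0)$. One half of the interval always inherits this inequality. So the interval can be made arbitrarily short, while $j'$ stays bounded.

Suppose $\beta\ge2/\Gamma$. Let $\mathcal V$ be this segment, and give $r$ the slope $-(j'(s_0)+j'(s_1))/2$ along it. For a short enough segment we can arrange $|r|\le1$ on $\mathcal V$. The gradient step from either endpoint reaches or passes the other. The projected iterates therefore alternate forever.

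Suppose $\beta<2/\Gamma$. Take $f=0$, let $\mathcal V$ be a segment of length $\varepsilon^{-1/2}$, and let $r$ fall from $1$ to $-1$ along it. Starting where $r=1$, we have $\|\mathcal G_k\|^2=4\varepsilon$ for the first $\lfloor1/(2\beta\varepsilon)\rfloor\ge\lfloor\Gamma/(4\varepsilon)\rfloor$ steps. □
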